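# Exploiting causal abstractions of unknown error in complex bandit problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal abstraction can accelerate learning in an expensive bandit problem, but the guarantee for the AT-UCB algorithm of Dyer et al. (2025) requires the abstraction error $\epsilon$ to be known. We show that this knowledge is essentially unnecessary. Suppose that causal structure confines the mean rewards to a known $d$-dimensional space, over an arbitrary finite set of interventions. We give an algorithm that knows neither $\epsilon$ nor any optimality gap, and whose regret over $n$ rounds is at most
$$\min\Big\{\tilde O(d\sqrt n),\ (1+o(1))\,\epsilon n+O(\Gamma+\sqrt n)\Big\},$$
where $\Gamma$ is the cost of solving the abstract problem. Apart from logarithms and the additive $\sqrt n$, this is the minimax rate of a learner who is told $\epsilon$. Matching lower bounds show that each term is needed, including the constant in front of $\epsilon n$. The main tool is a new test which certifies the worst-case error of an abstraction to within a factor $r\le d$, using about $r$ times fewer samples than the worst-case cost of learning the base model.

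## 1 Introduction

A planner who must decide which of $N$ regions to lock down faces $2^N$ options. A detailed simulator can evaluate any of them at great expense. A coarse model, which merges regions, offers predictions for all of them almost for free. If the coarse model is faithful, the planner should follow it. If it is wrong about even one option, following it may forfeit the best policy. Can the planner find out which case holds without paying to solve the detailed problem?

Dyer et al. (2025) study such problems as causally abstracted multi-armed bandits (CAMABs). Their algorithm, AT-UCB, discards interventions that look poor in the abstract model. They identify three limitations. Its threshold must be set to the abstraction error, its exploration length depends on unknown gaps, and it makes no use of causal structure. They also observe that the error is expensive to learn, since it is a maximum over all interventions.

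In this paper, we show that using causal structure removes the first two limitations. We propose audited abstract thresholding (AAT), which tests the abstraction before each elimination step. We provide: (i) a test for the abstraction error that works for every set of interventions, (ii) a regret bound for AAT that nearly matches the minimax rate with known error, and (iii) lower bounds showing that this guarantee is tight and marking where it must fail.

**Related Work** In unstructured bandits, untrusted advice cannot improve the order of the regret without harming the worst case (Lattimore, 2015). Generic model selection (Agarwal et al., 2017; Pacchiano et al., 2020) can combine an abstraction with a linear bandit algorithm. For worst-case regret $B$ it pays an overhead of about $d^2n/B$, so it gains nothing at $B=d\sqrt n$. Our overhead is about $dn/B$.

The closest result is due to Cutkosky et al. (2022). Given a suggested action with gap $\epsilon$, they obtain regret $\min\{\tilde O(d\sqrt n),\epsilon n+\tilde O(\sqrt n)\}$ when the actions form a Euclidean ball. They rely on the fact that a Euclidean norm is cheap to estimate within a constant factor. On the hypercube, which is the action set of the lockdown problem, estimating the corresponding norm is almost as expensive as learning (Meisami, 2026). Our method avoids such estimates and applies to all action sets. Appendix A discusses further connections.

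## 2 Background

We use the framework of Zennaro et al. (2024), in the form given by Dyer et al. (2025).

**Definition 1 (CAMAB).** A CAMAB consists of a base and an abstract structural causal model (SCM), with finite intervention sets $\mathcal A,\mathcal A'$ and rewards $Y,Y'$, and an abstraction $\boldsymbol\alpha=(\tau,\omega)$. The map $\tau$ sends base outcomes to abstract outcomes, and $\omega:\mathcal A\to\mathcal A'$ is known to the learner.

We take $\omega$ to be onto, call its preimages *fibres*, and write $k=|\mathcal A|$ and $k'=|\mathcal A'|$. Rewards are 1-subgaussian with means $\mu_a,\mu'_{a'}\in[-1,1]$. An optimal base arm is denoted by $a_1$.

**Definition 2 (Abstraction error).** With $W_2$ the 2-Wasserstein distance, let
$$e(\boldsymbol\alpha)=\max_a W_2\big(\tau(P(Y|a)),P(Y'|\omega(a))\big),\qquad s(\boldsymbol\alpha)=\max_a W_2\big(P(Y|a),\tau(P(Y|a))\big).$$
The abstraction error is $\epsilon=\epsilon(\boldsymbol\alpha)=2(e(\boldsymbol\alpha)+s(\boldsymbol\alpha))$.

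A difference of means is at most the $W_2$ distance. Therefore (Zennaro et al., 2024, Proposition 4.1)
$$|\mu_a-\mu'_{\omega(a)}|\le\epsilon/2\qquad\text{for all }a\in\mathcal A.\tag{1}$$

**Definition 3 (Regret).** The learner first makes any number $n'$ of abstract pulls, at cost $C>0$ each, and then makes $n\ge2$ base pulls $a^{(1)},\dots,a^{(n)}$. Only rewards are observed. The regret is
$$\mathcal R_n=\mathbb E\Big[Cn'+\sum_{t=1}^n(\mu_{a_1}-\mu_{a^{(t)}})\Big].$$

Causal knowledge about the base model enters through one assumption.

**Assumption 1.** There is a known map $\phi:\mathcal A\to\mathbb R^d$ such that $\mu_a$ is a linear function of $\phi(a)$.

We call $(\mathcal A,\phi,\omega)$ a *structure of dimension $d$*. The assumption always holds with $d=k$, and a causal graph can make $d$ exponentially smaller. Suppose that interventions set $N$ binary variables and that $Y$ is a sum of $N$ local outcomes, each with at most $q$ of these variables among its ancestors. Then $k=2^N$ and $d\le 2^qN$, whatever the mechanisms are. The assumption also holds when interventions act on $Y$ only through an unconfounded $d$-valued mediator with known interventional laws (Liu et al., 2024).

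Throughout, $\lesssim$ hides an absolute constant, $c$ denotes absolute constants that may differ between uses, and $\tilde O$ hides powers of $\log(2dk'n)$.

## 3 Methods and theory

We first determine how cheaply an abstraction can be checked. The function $g$ below will be the difference between the base means and the values that the abstraction assigns to them.

**Proposition 1 (Audit).** *Let $S$ be a finite set, and let $g:S\to\mathbb R$ belong to a known linear space of dimension at most $d$. A query at $a$ returns $g(a)$ plus independent centred subgaussian noise with variance proxy 2. For all $\Delta\in(0,1]$, $r\ge16$ and $\delta\in(0,1/2)$, there is a test that makes*
$$\lesssim\Big(d\log^3(2d)+\frac{d^2\log(2d)}{r}\Big)\frac{\log(1/\delta)}{\Delta^2}$$
*queries and, with probability at least $1-\delta$, accepts if $\max_S|g|\le\Delta/r$ and rejects if $\max_S|g|>\Delta$.*

By comparison, learning $g$ to accuracy $\Delta$ takes order $d^2/\Delta^2$ queries in the worst case.

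The proof splits the parameter space into two orthogonal parts. On the first, estimation noise has little effect on any intervention, so we estimate $g$ directly. On the second, the functions with small error form a set of small Gaussian width, so we fit one of them and test the Euclidean length of the residual. The $MM^*$ estimate of convex geometry shows that a suitable split exists for every set of interventions.

The factor $1/r$ is what regret minimization needs. To guarantee regret about $d\sqrt n$, the learner must rule out errors of size $\Delta\approx d/\sqrt n$. An abstraction with error $\epsilon$ passes the audit at $r\approx\Delta/\epsilon$. If only arms with gap $O(\Delta)$ are queried, the audit incurs regret about
$$\Delta\cdot\frac{d+d^2\epsilon/\Delta}{\Delta^2}\approx\sqrt n+\epsilon n.$$
A less accurate abstraction is more expensive to audit, but the extra expense is no more than its error would cost anyway.

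Algorithm 1 implements this idea at successively finer scales. It uses a *fallback*, which is any algorithm with regret at most $B_0\ge1$ on all base models satisfying Assumption 1. LinUCB gives $B_0=c\,d\sqrt n\log(2dn)$ (Lattimore and Szepesvári, 2020). To *fall back* is to run this algorithm on $\mathcal A$ for all remaining rounds. Set
$$\ell=\log(2k'n),\qquad L=\log^4(2dn),\qquad \Gamma=\min\big\{\sqrt{k'n\ell},\ (Ck'\ell)^{1/3}n^{2/3}\big\}.$$

---

**Algorithm 1: AAT**

**Input:** $\phi,\omega,C,n$ and a worst-case budget $B\ge B_0$. The algorithm halts after $n$ base pulls.

1. If $\Gamma\ge\min\{B_0,n\}$, fall back.
2. Define a surrogate $h:\mathcal A\to\mathbb R$ as follows, and put $g=\mu-h$.
   - *Simulation mode*, if $\Gamma<\sqrt{k'n\ell}$. Pull each abstract arm $\lceil\ell n^2/\Gamma^2\rceil$ times, and let $h(a)$ be the empirical mean of $\omega(a)$. To query $g(a)$, pull $a$ and subtract $h(a)$.
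   - *Representative mode*, otherwise. Fix one representative per fibre, write $\bar a$ for that of $a$, and let $h(a)=\mu_{\bar a}$. To query $g(a)$, pull $a$ and $\bar a$ and subtract the rewards.
3. Let $\Delta_j=2^{-j}$ and $S_1=\mathcal A$. Let $J\ge0$ be the least integer with $\Delta_J\le B/n$. For $j=1,\dots,J$:
   - **Audit.** Consider $r=16\cdot2^{\lceil\log_2d\rceil},\dots,32,16$ in turn. Record a *charge* of $Ld^2/(r\Delta_j)$. If the sum of all charges recorded so far exceeds $B_0$, fall back. Otherwise test $g$ on $S_j$ with parameters $(\Delta_j,r,n^{-2})$. End the audit at the first acceptance. If every test rejects, fall back.
   - **Threshold.** In simulation mode, set $\hat h=h$. In representative mode, form the estimate $\hat h$ from $\lceil4\ell/\Delta_j^2\rceil$ fresh pulls of each representative in $S_j$. Set
   $$S_{j+1}=\{a\in S_j:\hat h(a)\ge\max\nolimits_{S_j}\hat h-4\Delta_j\}.$$
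4. In simulation mode, play a maximizer of $h$ on $S_{J+1}$ for the remaining rounds. In representative mode, run UCB on the representatives in $S_{J+1}$.

---

### 3.1 Regret analysis

Our main result holds for every value of $\epsilon$ simultaneously. All proofs are in Appendix B.

**Proposition 2.** *Under Assumption 1, let $B\ge B_0$ and $\Lambda=B_0/B+Ld^2n/B^2$. On every CAMAB, AAT satisfies both $\mathcal R_n\lesssim B$ and*
$$\mathcal R_n\le\epsilon n+c\Big(1+\Gamma+\frac{Ldn}{B}+\Lambda\,(\epsilon n+\Gamma)\Big).$$

Taking LinUCB as the fallback and $B=B_0\log^3(2dn)$ gives the bound announced in the abstract.

**Corollary 1.** *Without knowledge of $\epsilon$ or of any gap, AAT achieves*
$$\mathcal R_n\le\min\Big\{c\,d\sqrt n\log^4(2dn),\ \Big(1+\frac{c}{\log^3(2dn)}\Big)\epsilon n+c\,(\Gamma+\sqrt n)\Big\}.$$

The second bound does not grow with the dimension of the base model or with its number of interventions.

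### 3.2 Lower bounds

Call a learner *$B$-safe* on a structure if its regret is at most $B$ on every CAMAB with that structure.

**Proposition 3.** *Each of the following holds on some structure of dimension at most $d+1$.*

*(a) For every $\beta\in(0,1)$ there is $b>0$ with the following property. If $d\ge1/b$ and $0<\epsilon_0\le\min\{1,bd/\sqrt n\}$, every learner has regret at least $(1-\beta)\epsilon_0n$ on some CAMAB with $\epsilon\le\epsilon_0$.*

*(b) If $2\le k'\le\min\{d,n\}$, every learner has regret $\gtrsim\min\{\sqrt{k'n},(Ck')^{1/3}n^{2/3}\}$ on some CAMAB with $\epsilon=0$.*

*(c) If $d\ge2$ and $B\le n/32$, every $B$-safe learner has regret $\gtrsim dn/B$ on some CAMAB with $\epsilon=0$.*

*(d) There is an absolute $b>0$ with the following property. If $b^{-1}\log(2d)\le m\le bd$ and $\sqrt{dmn}\le B\le n/64$, every $B$-safe learner has regret $\gtrsim dmn/B$ on some CAMAB with $\epsilon n\lesssim B\sqrt{m/d}$. Here $k=\lceil e^m\rceil+1$ and $k'=2$.*

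Suppose that $d$ is large, $2\le k'\le d$ and $n\ge d^2$. By (a) and (b), even a learner who is told that the error is at most $\epsilon$ has worst-case regret $\tilde\Omega(\min\{d\sqrt n,\epsilon n+\Gamma\})$. Corollary 1 matches this up to logarithms and an additive $\sqrt n$, and (c) shows that the additive term is necessary. If $Ck'\ge n^{-1/2}$, then $\Gamma\ge\sqrt n$, so **ignorance of the abstraction error costs only logarithmic factors in the minimax rate.**

Part (d) shows that $d\sqrt n$ is the threshold for this phenomenon. Take $m=d^x$ with $0<x<1$, and $n=d^3$. Phased elimination is then $B$-safe with $B=\tilde O(\sqrt{dmn})$. Yet every learner with this guarantee has regret $\tilde\Omega(B)$ on an instance where $\epsilon n+\Gamma+dn/B$ is smaller than $B$ by a power of $d$.

## 4 Conclusion

A causal abstraction makes a prediction about every intervention, and causal structure allows those predictions to be checked jointly. Checking them only as precisely as the regret requires removes the need to know the abstraction error or the optimality gaps. The resulting guarantee is minimax optimal up to logarithms. Appendix C describes what remains open.

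## Appendix A: Further literature review

**Causal bandits.** Bilodeau et al. (2022) and Liu et al. (2024) show that adapting to a possibly false causal hypothesis has a polynomial price when the alternative is an unstructured bandit. Proposition 3(c) with $d=k$ has the same form. The outcome changes in our setting because the safe rate $d\sqrt n$ is much larger than $\sqrt{dn}$.

**Bandits with side information.** Cheung and Lyu (2024) exploit biased offline data given a valid bias bound, and Han et al. (2026) study biased data in linear bandits. In misspecified linear bandits, a uniform error $\epsilon$ can cost $\sqrt d\,\epsilon n$ (Lattimore et al., 2020). There the linear model itself is wrong, whereas here the error lies in the abstraction.

**Testing.** Proposition 1 is a tolerant test. Kania et al. (2025) analyse such tests for $\ell_p$ norms, and Bhattacharyya et al. (2024) combine tolerant testing with constrained estimation to use advice of unknown $\ell_1$ quality. Maiti et al. (2026) estimate Euclidean norms from bandit feedback. The norm in our problem is arbitrary, because it is generated by the intervention set.

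Several ingredients of our proofs are borrowed. These are the exchange argument of Lemma 1 (Madan et al., 2019; Bhaskara et al., 2023), multiscale subsampling (Levin, 1985), and the estimation of a residual's length by sample splitting (Robins and van der Vaart, 2006). Lemma 3 adapts soft covering (Han and Verdú, 1993) to adaptive queries. To our knowledge, the use of the $MM^*$ estimate to obtain a tolerant test for every norm is new.

## Appendix B: Further mathematical results and proofs

Write $|\cdot|$ for the Euclidean norm and $G$ for a standard Gaussian vector in $\mathbb R^d$. We use three published results.

**Fact 1** (the $MM^*$ estimate of Figiel, Tomczak-Jaegermann and Pisier; see Pisier, 1989, Chapters 2 and 3). For every norm $\|\cdot\|$ on $\mathbb R^d$, with dual norm $\|\cdot\|_*$, there is a positive definite matrix $T$ such that
$$\mathbb E\|TG\|\le1,\qquad\mathbb E\|T^{-1}G\|_*\le M:=c\,d\log(2d).$$

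**Fact 2** (Talagrand's comparison inequality; see Vershynin, 2018, Section 8.6). If $\mathbb Ee^{\langle v,\xi\rangle}\le e^{\sigma^2|v|^2/2}$ for all $v$, then $\mathbb E\,p(\xi)\le c_1\sigma\,\mathbb E\,p(G)$ for every seminorm $p$, where $c_1$ is absolute.

**Fact 3** (see Vershynin, 2018, Section 8.3). Let $\nu_k$ be the empirical measure of $k$ independent draws from $\nu$. Over a class of sets $E$ of VC dimension $V$, we have $\mathbb E\sup_E|\nu_k(E)-\nu(E)|\lesssim\sqrt{V/k}$.

### B.1 The audit

The first lemma selects the interventions that the test will query.

**Lemma 1.** *Let a finite set $\mathcal X$ span $\mathbb R^d$. After a linear change of coordinates, there are $x_1,\dots,x_{2d}\in\mathcal X$, with repetitions allowed, such that $\sum_ix_ix_i^\top=I$ and $|x|\le1$ for all $x\in\mathcal X$.*

*Proof.* Choose the $x_i$ to maximize $\det\sum_ix_ix_i^\top$, and change coordinates to make this matrix the identity. For every $x\in\mathcal X$ and every $i$, maximality gives
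$$1\ge\det(I-x_ix_i^\top+xx^\top)=(1-|x_i|^2)(1+|x|^2)+\langle x_i,x\rangle^2.$$
Summing over $i$ yields $2d\ge d(1+|x|^2)+|x|^2$. ∎

The second lemma provides the split described in Section 3.

**Lemma 2.** *For every norm on $\mathbb R^d$ and every $w>0$, there are orthogonal projections $P$ and $Q=I-P$ with*
$$\mathbb E\|PG\|\le w,\qquad\mathbb E\|QG\|_*\le M/w.$$

*Proof.* Take $T$ from Fact 1, and let $P$ project onto its eigenspaces with eigenvalue at least $1/w$. Then $P\preceq w^2T^2$ and $Q\preceq w^{-2}T^{-2}$. Hence $wTG$ has the law of $PG$ plus an independent centred Gaussian vector, and $w^{-1}T^{-1}G$ is related to $QG$ in the same way. Jensen's inequality gives both bounds. ∎

*Proof of Proposition 1.* It suffices to succeed with probability $0.7$ and take a majority over $O(\log(1/\delta))$ repetitions. We may assume that the function space on $S$ has dimension exactly $d\ge1$, since in dimension zero we accept without querying.

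Write $g(a)=\langle x_a,\theta\rangle$ in the coordinates of Lemma 1, and define the norm $\|v\|=\max_{a\in S}|\langle x_a,v\rangle|$. Let $g_i=\langle x_i,\theta\rangle$ be the values of $g$ at the $2d$ selected points. Then
$$\max_S|g|=\|\theta\|,\qquad\|v\|\le|v|\ \text{ for all }v,\qquad\sum_ig_i^2=|\theta|^2.\tag{2}$$
Let $H=\sum_{q=1}^{2d}1/q$.

**Case 1: $r\ge8\sqrt{dH}$.** For each $p\in\{1,2,4,\dots\}$ with $p\le2d$, set $b_p=\Delta/\sqrt{2pH}$. Draw $\lceil6d/p\rceil$ independent uniform indices from $\{1,\dots,2d\}$, and query each $\lceil c\log(2d)/b_p^2\rceil$ times. Reject if, at any level $p$, an empirical mean exceeds $b_p/2$ in absolute value.

Each level uses $\lesssim dH\log(2d)/\Delta^2$ queries, so the total is $\lesssim d\log^3(2d)/\Delta^2$. At most $16d$ indices are drawn. For large $c$, with probability $0.8$ every empirical mean is therefore within its $b_p/4$ of the truth. We argue on this event.

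If $\|\theta\|\le\Delta/r$, then $|g_i|\le b_p/4$ for all $i$ and $p$, so the test accepts.

If $\|\theta\|>\Delta$, then $\sum_ig_i^2>\Delta^2$ by (2). Hence for some $q$, the $q$-th largest $g_i^2$ is at least $\Delta^2/(qH)$. At the level with $p\le q<2p$, at least $p$ indices have $|g_i|\ge b_p$. One of them is drawn with probability at least $1-e^{-3}$, and the test then rejects.

**Case 2: $16\le r<8\sqrt{dH}$.** Query each of the $2d$ points $t$ times, and form $\sum_i\bar y_ix_i$ from the empirical means $\bar y_i$. Three independent repetitions give vectors $X_j=\theta+\xi_j$ for $j=1,2,3$. Since $\sum_ix_ix_i^\top=I$, each $\xi_j$ satisfies the hypothesis of Fact 2 with $\sigma^2=2/t$. In particular, it is centred with covariance at most $\sigma^2I$.

Take $t=\lceil c(M/r+\sqrt d)/\Delta^2\rceil$ with $c$ large. In this case $\sqrt d\lesssim M/r$, so the number of queries is $6dt\lesssim d^2\log(2d)/(r\Delta^2)$.

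Let $P,Q$ be given by Lemma 2 with $w=\Delta/(80c_1\sigma)$. Compute
$$\hat\theta\in\arg\min_{\|v\|\le\Delta/r}|Q(X_1-v)|,\qquad W=\langle Q(X_2-\hat\theta),\,Q(X_3-\hat\theta)\rangle.$$
Accept if and only if
$$\|P(X_1-\hat\theta)\|\le3\Delta/8\quad\text{and}\quad W\le\Delta^2/32.$$

Put $z=\theta-\hat\theta$. By Lemma 2, Fact 2 and Markov's inequality, with probability at least $0.8$,
$$\|P\xi_1\|\le\Delta/8\quad\text{and}\quad\|Q\xi_1\|_*\le800c_1^2\sigma^2M/\Delta.\tag{3}$$
Next, we have
$$W=|Qz|^2+\langle Qz,\xi_2\rangle+\langle Qz,\xi_3\rangle+\langle Q\xi_2,Q\xi_3\rangle.$$
Given $X_1$, the last three terms are centred and uncorrelated, with total variance at most $2\sigma^2|Qz|^2+d\sigma^4$. By Chebyshev's inequality, with probability at least $0.9$,
$$\big|W-|Qz|^2\big|\le\sqrt{20}\,\sigma|Qz|+\sqrt{10d}\,\sigma^2\le\frac{|Qz|^2}4+24\sqrt d\,\sigma^2\le\frac{|Qz|^2}4+\frac{\Delta^2}{100}.\tag{4}$$
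We show that the test is correct whenever (3) and (4) hold.

*If $\|\theta\|\le\Delta/r$, the test accepts.* Here $\theta$ is feasible in the definition of $\hat\theta$, so $|Qz+Q\xi_1|\le|Q\xi_1|$. Expanding the square, and using (3) and the choice of $t$,
$$|Qz|^2\le-2\langle z,Q\xi_1\rangle\le2\|z\|\,\|Q\xi_1\|_*\le\frac{3200c_1^2\sigma^2M}{r}\le\frac{\Delta^2}{64}.$$
By (4), $W\le(5/256+1/100)\Delta^2<\Delta^2/32$. By (2) and (3),
$$\|P(X_1-\hat\theta)\|=\|z-Qz+P\xi_1\|\le\frac{2\Delta}r+\frac\Delta8+\frac\Delta8\le\frac{3\Delta}8.$$

*If the test accepts, then $\|\theta\|\le\Delta$.* By (4), $\frac34|Qz|^2\le(1/32+1/100)\Delta^2$, so $|Qz|\le\Delta/4$. The identity $\theta=\hat\theta+P(X_1-\hat\theta)-P\xi_1+Qz$ now gives
$$\|\theta\|\le\frac\Delta{16}+\frac{3\Delta}8+\frac\Delta8+\frac\Delta4<\Delta.\qquad∎$$

### B.2 The regret bound

*Proof of Proposition 2.* If step 1 falls back, the regret is at most $\min\{B_0,2n\}\le\min\{B,2\Gamma\}$, and both claims hold. So assume $\Gamma<\min\{B_0,n\}$. In simulation mode, the abstract pulls then cost at most $2Ck'\ell n^2/\Gamma^2=2\Gamma$.

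*The tests apply.* In simulation mode, conditionally on the abstract samples, $g$ lies in the span of $h$ and the coordinates of $\phi$. In representative mode, $g(a)$ is linear in $\phi(a)-\phi(\bar a)$. Both spaces are known and have dimension at most $d+1$. Since $r\le32d$, a test at stage $j$ makes $\lesssim Ld^2/(r\Delta_j^2)$ pulls. Each $S_j$ is a union of fibres, so all these pulls lie in $S_j$.

*The good event.* Let $\mathcal G$ be the event that:

- no completed test violates the guarantee of Proposition 1;
- in simulation mode, every abstract mean is estimated within $2\Gamma/n$;
- in representative mode, $|\hat h-h|\le\Delta_j$ on $S_j$ at every completed stage.

At most $n$ tests make a query, and each errs with conditional probability at most $n^{-2}$. At most $k'n$ estimates are formed, and each fails with probability at most $2e^{-2\ell}$. Hence $\mathbb P(\mathcal G^c)\le2/n$, and $\mathcal G^c$ contributes at most 4 to the regret of the base pulls. The event $\mathcal G$ is determined before step 4 or the fallback begins, so the expected regret bounds of UCB and the fallback hold conditionally on it.

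From now on we work on $\mathcal G$. Put $\gamma=\epsilon+4\Gamma/n$. By (1),
$$\max_{\mathcal A}|g|\le\gamma/2\ \text{ in simulation mode},\qquad\max_{\mathcal A}|g|\le\epsilon\le\gamma\ \text{ in representative mode}.\tag{5}$$

*Thresholding is safe.* We claim that $a_1\in S_j$ and that every arm in $S_j$ has gap at most $16\Delta_j$. This is clear for $j=1$. Thresholding at stage $j$ follows an acceptance, so $|\mu-h|\le\Delta_j$ on $S_j$, and hence $|\mu-\hat h|\le2\Delta_j$ there. Therefore $a_1$ survives, and every survivor has gap at most $8\Delta_j=16\Delta_{j+1}$. This proves the claim.

It follows that the regret of each test is at most a constant times its charge. In representative mode, the estimates $\hat h$ incur regret at most
$$\sum_j16\Delta_j\min\Big\{n,\frac{5k'\ell}{\Delta_j^2}\Big\}\lesssim\sqrt{k'n\ell}=\Gamma.$$

*The worst-case bound.* The tests that are run have total charge at most $B_0$. The fallback costs at most $B_0$, and step 4 costs at most $8\Delta_Jn\le8B$. Since $\Gamma<B_0\le B$, we obtain $\mathcal R_n\lesssim B$.

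*The total charge.* Let $r_j$ be the last ratio charged at stage $j$. Either it is the first ratio, so that $r_j\ge16d$, or the test at ratio $2r_j$ rejected, so that $\gamma>\Delta_j/(2r_j)$ by (5). The charges within a stage form a geometric sequence, and $\Delta_J>B/(2n)$ whenever $J\ge1$. So the sum $\Psi$ of all recorded charges satisfies
$$\Psi\le\sum_j\frac{2Ld^2}{r_j\Delta_j}\le\sum_{j=1}^J\Big(\frac{Ld}{8\Delta_j}+\frac{4Ld^2\gamma}{\Delta_j^2}\Big)\lesssim\frac{Ldn}B+\frac{Ld^2n}{B^2}\,\gamma n.\tag{6}$$

*The remaining rounds.* If rounds remain when step 3 ends, one of the following occurs.

- The charges exceeded $B_0$. Then the fallback costs at most $B_0<\Psi$.
- A test with $r=16$ rejected. Then $\gamma>\Delta_j/16>B/(32n)$, so the fallback costs at most $B_0\le32(B_0/B)\gamma n$.
- Step 4 runs in simulation mode. Since $a_1\in S_{J+1}$, the chosen arm has gap at most $2\max|g|\le\gamma$.
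- Step 4 runs in representative mode. The representative of $a_1$ is available and has gap at most $\epsilon$. UCB therefore costs at most $\epsilon n+c(\sqrt{k'n\log n}+k')\le\epsilon n+c\Gamma$, where we used $k'<n$.

Collecting terms gives
$$\mathcal R_n\le\gamma n+c\big(1+\Gamma+\Psi+(B_0/B)\gamma n\big).$$
Substituting (6) and $\gamma n=\epsilon n+4\Gamma$ completes the proof. ∎

### B.3 The lower bounds

Each instance below has one decision variable, and its reward is the specified mean plus standard Gaussian noise. The map $\tau$ acts as $\omega$ on the decision and as the identity on the reward. Thus $s(\boldsymbol\alpha)=0$ and $\epsilon=2\max_a|\mu_a-\mu'_{\omega(a)}|$. The constructions for (a) and (c) extend to any $2\le k'\le d$ by splitting an abstract arm into identical copies.

The next lemma shows that one large error can be indistinguishable from many small ones. Let $\nu=\mathcal N(0,I/d)$.

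**Lemma 3.** *For every $\beta\in(0,1/4)$ there is $b\in(0,1)$ with the following property. Let $b^{-1}\log(2d)\le m\le bd$, $k=\lceil e^m\rceil$ and $\kappa=6\sqrt{m/d}$. Then $\kappa\le\beta$, and there are $u_1,\dots,u_k\in\mathbb R^d$, with uniform distribution $\nu_k$, such that:*

1. *$|\langle u_i,u_j\rangle-\mathbf 1\{i=j\}|\le\kappa$ for all $i,j$.*
2. *$\nu\{v:\max_i|\langle u_i,v\rangle|>\kappa\}\le\beta$.*
3. *Let $\Delta>0$, and let query $i$ return $\Delta\langle u_i,v\rangle+\mathcal N(0,1)$. For every adaptive procedure making at most $bdm/\Delta^2$ queries, the laws of the transcript under $v\sim\nu$ and $v\sim\nu_k$ are within $\beta$ in total variation.*

*Proof.* Take $b\le\beta^2/36$, so that $\kappa\le\beta$. Draw the $u_i$ independently from $\nu$. By chi-squared tail bounds and polarization, property 1 fails with probability at most $4k^2e^{-\kappa^2d/8}\le16e^{-5m/2}$.

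The sets $\{v:p(v)>0\}$, for polynomials $p$ of degree at most two, have VC dimension $O(d^2)$. By Fact 3 and Markov's inequality, we can fix points that satisfy property 1 and have $|\nu_k(E)-\nu(E)|\le\eta:=cd/\sqrt k$ for all these sets $E$. Since $|u_i|^2\le2$, the probability in property 2 is at most $2ke^{-9m}\le\beta$ for small $b$.

For property 3, let $D$ be the transcript, including the procedure's internal randomness. Let $P_v$ be its law given $v$, let $P_\nu$ and $P_{\nu_k}$ be the two mixtures, and put $\rho_D(v)=(dP_v/dP_\nu)(D)$.

For each fixed $D$, the function $\log\rho_D$ is a polynomial of degree at most two, and $\int\rho_D\,d\nu=1$. Integrating over its level sets gives, for every $K>1$,
$$\int\rho_D\,d\nu_k\ge\int\min(\rho_D,K)\,d\nu-\eta K\ge1-\int\rho_D\mathbf 1\{\rho_D>K\}\,d\nu-\eta K.$$
Consequently,
$$\mathrm{TV}(P_\nu,P_{\nu_k})=\mathbb E_{D\sim P_\nu}\Big(1-\int\rho_D\,d\nu_k\Big)_+\le\eta K+\mathbb P(\rho_D(v)>K),$$
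where the last probability is over $v\sim\nu$ and $D\sim P_v$.

Under this joint law, $\mathbb E\log\rho_D(v)$ is the mutual information between $v$ and $D$. The posterior of $v$ is always Gaussian with covariance at most $I/d$. Each query therefore contributes at most $\frac12\log(1+2\Delta^2/d)\le\Delta^2/d$, and the information is at most $bm$. Also $\mathbb E[1/\rho_D(v)]\le1$, so the negative part of $\log\rho_D(v)$ has mean at most 1.

Markov's inequality gives $\mathbb P(\rho_D(v)>K)\le(bm+1)/\log K$. With $K=e^{m/4}$, the total variation is at most $cde^{-m/4}+4b+4/m$. This is at most $\beta$ for small $b$. ∎

*Proof of Proposition 3.* **(a)** Apply Lemma 3 with $m=bd$, which is allowed for large $d$. Suppose $\epsilon_0\le\min\{1,bd/(2\sqrt n)\}$, and put $\Delta=\epsilon_0/(1+2\kappa)$. Give arm $i$ the features $(u_i,1)$ and the mean
$$\mu_i=\Delta\big(\langle u_i,v\rangle-\tfrac12\big).\tag{7}$$
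There is one abstract arm, with mean 0. For $v=u_I$ with $I$ uniform, we have $\epsilon\le\epsilon_0$, and every arm other than $I$ has gap at least $(1-2\kappa)\Delta$. Let $p$ be the expected fraction of rounds in which the learner plays $I$.

Consider the following procedure. Run the learner, and select the arm $i$ played in a uniformly random round. Query it $\lceil16/(\beta\Delta^2)\rceil$ more times, and report whether the resulting estimate of $\langle u_i,v\rangle$ exceeds $1/2$. For large $d$, this takes at most $b^2d^2/\Delta^2$ queries in total.

By Chebyshev's inequality, the estimate is accurate to $1/4$ with probability at least $1-\beta$. A positive report thus has probability at least $p-\beta$ under $\nu_k$, and at most $2\beta$ under $\nu$. Property 3 gives $p\le4\beta$. The average regret under $\nu_k$ is therefore at least
$$(1-4\beta)(1-2\kappa)\Delta n\ge(1-8\beta)\epsilon_0n.$$
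Rescaling $\beta$ and $b$ proves the claim.

**(b)** Take $k'$ arms with standard basis features, $\omega$ the identity, and identical base and abstract means. Suppose that the regret is at most $R$ on all such instances. We may assume $0<R\le n/32$. Put $\Delta=16R/n$. In instance 1, arm 1 has mean $\Delta$ and the others have mean 0. Instance $i\ge2$ raises the mean of arm $i$ to $2\Delta$.

Apply the Bretagnolle–Huber inequality to the event that base arm 1 is pulled at most $n/2$ times. This gives $2R\ge(n\Delta/4)e^{-\mathrm{KL}_i}$, where $\mathrm{KL}_i$ is the divergence between the transcript laws in instances 1 and $i$. Hence
$$\log2\le\mathrm{KL}_i=2\Delta^2\,\mathbb E_1[N_i+N_i'],\tag{8}$$
where $N_i$ and $N_i'$ count the base and abstract pulls of arm $i$. Summing over $i\ge2$,
$$(k'-1)\log2\le2\Delta^2\Big(\frac R\Delta+\frac RC\Big)=\frac{32R^2}n+\frac{512R^3}{Cn^2}.$$
One of the two terms on the right is $\gtrsim k'$, which proves the claim.

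**(c)** We follow the argument of Lattimore (2015). Use the base instances of (b), with $d$ arms and $\Delta=16B/n$. Keep one abstract model throughout: arm 1 maps to an abstract arm of mean $\Delta$, and all other arms map to one of mean 0. The abstraction is exact in instance 1. Abstract pulls now carry no information, so (8) holds without $N_i'$. The regret in instance 1 is therefore at least $(d-1)\log2/(2\Delta)\gtrsim dn/B$.

**(d)** Apply Lemma 3 with $\beta=1/16$, and put $\Delta=64B/n$. Use the arms in (7), all mapped to an abstract arm of mean $-\Delta/2$. Add an arm 0 with zero features and mean 0, mapped to an abstract arm of mean 0.

Let $N=\lfloor bdm/\Delta^2\rfloor$, so that $N\le n/2$. Let $E$ be the event that the learner makes more than $N$ pulls of arms other than 0. Arm 0 and the abstract arms can be simulated without knowing $v$, so $N$ queries determine whether $E$ occurs.

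When $v=u_i$, arm 0 has gap at least $\Delta/4$, so the regret on $E^c$ is at least $n\Delta/8=8B$. A $B$-safe learner therefore has $P_{\nu_k}(E)\ge7/8$. By properties 2 and 3, there is a $v$ with $\max_i|\langle u_i,v\rangle|\le\kappa$ and $P_v(E)\ge3/4$.

For this $v$, we have $\epsilon\le2\kappa\Delta\lesssim(B/n)\sqrt{m/d}$, and every arm other than 0 has gap at least $\Delta/4$. The regret is at least $\frac34(N+1)\Delta/4\gtrsim dmn/B$. ∎

## Appendix C: Limitations of AAT

The optimality of AAT is a worst-case statement over structures of a given dimension. On a structure whose own minimax rate is $d\sqrt n/\lambda$ for some large $\lambda$, one may prefer to preserve that smaller rate. Proposition 2 then multiplies $\epsilon n$ by $\tilde O(\lambda^2)$, while Proposition 3(d) shows that a factor $\tilde\Omega(\lambda)$ can be necessary. We have not closed this gap. It corresponds to the question of whether the term $d^2/r$ in Proposition 1 can be lowered to $d^2/r^2$. Such an improvement would not change the rates in Corollary 1, which are already tight.

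AAT places no trust in the abstraction, but it does rely on Assumption 1 for the base model. Some assumption of this kind is unavoidable. With $d=k$, Proposition 3(c) shows that a learner who preserves the unstructured rate $\sqrt{kn}$ can be forced to pay that rate even when the abstraction is exact.

Finally, our results concern samples and regret. The design in Lemma 1 and the projections in Lemma 2 depend only on quantities known to the learner, but we make no claim that they can be computed efficiently when there are exponentially many interventions.
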